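# A SHORT PROOF OF THE LARGE SAMPLE PROPERTIES OF THE TEMPERED THOMPSON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caria et al. (2024) show that the Tempered Thompson Algorithm learns the best treatment in each stratum, that its assignment shares and average regret converge, and that its sample means are jointly asymptotically normal. We give an elementary proof under their assumptions: i.i.d. participants with binary outcomes, finitely many treatments and strata, a unique best treatment per stratum, a prior with full support, and a positive share of uniform randomization. A likelihood inequality shows that the algorithm rarely departs from a non-adaptive experiment. The classical law of large numbers and central limit theorem for i.i.d. data then complete the argument. (JEL: C11, C93)

## 1. Introduction

Adaptive experiments use the outcomes of early participants to choose better treatments for later ones. This makes observations dependent, and the familiar limit theorems no longer apply directly. Caria et al. (2024) propose the Tempered Thompson Algorithm, which randomizes uniformly with probability $\gamma>0$ and otherwise follows Thompson (1933). Their Theorem 1 describes its limiting behavior for i.i.d. participants with binary outcomes, when the prior has full support and each stratum has a unique best treatment.

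The original proof imports three tools: a law of large numbers for adaptive sequences (Russo 2016), the posterior consistency theorem of Schwartz (1965), and a central limit theorem for adaptive allocation (Melfi and Page 2000). Our contribution is a proof of the whole theorem that needs none of them, and no martingale limit theorem in their place. It has two steps.

*Bounding the Posterior.* Under full support, the posterior density relative to the prior is at most the square root of the likelihood ratio against the truth, times a factor that grows at an arbitrarily small exponential rate. Away from the truth, the expectation of this square root decays at a fixed exponential rate. Integrating gives posterior consistency. No test is constructed, and we do not first have to show that sample means converge.

*Comparison with an Oracle.* Next to the actual experiment we run a second one, with the same participants and the same coin flips. It replaces each Thompson draw by the truly best treatment, so its data are i.i.d. By the first step, the two experiments disagree on a vanishing fraction of participants. The limits for shares, regret, and sample means can therefore be read off from the oracle.

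*Related Literature.* The only earlier proof of the full theorem that we know is Appendix C of Caria et al. (2024). Its components have counterparts elsewhere. Russo (2016, Proposition 4) proves posterior consistency under adaptive sampling, for priors with a density bounded above and away from zero. The usual route to asymptotic normality is a martingale central limit theorem; see Bibaut and Kallus (2024). Han (2026), Yan and Zhong (2026), and Cuonzo et al. (2026) study inference under other versions of Thompson sampling.

The devices that we use are not new. Diaconis and Freedman (1990) obtain posterior bounds, valid for every sample, from priors that put uniformly positive mass on small sets. Our way of shrinking the parameter space toward a point is the one that Blum and Kalai (1999) use for universal portfolios. Trading half of the likelihood against its maximum, and controlling the other half by the Hellinger affinity, goes back to Walker and Hjort (2001); Walker (2004) applies the affinity one observation at a time. Hahn, Hirano, and Karlan (2011) and Li and Owen (2023) compare adaptive experiments with their non-adaptive limits, for a fixed number of batches. The oracle allocation itself appears in Appendix A of Caria et al. (2024), as a welfare benchmark. What we add is the combination of these ideas into a short, self-contained proof.

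*Roadmap.* Section 2 describes the setting, states the theorem, and discusses the argument. Section 3 concludes. Appendix A contains the complete proof.

## 2. Treatment Assignment and Large Sample Properties

There are $k\ge2$ treatments, indexed by $d$, and $n_x$ strata, indexed by $x$. Period $t$ has $N_t$ participants, and $M_t=N_1+\dots+N_t$, with $M_0=0$. We number participants $j=1,2,\dots$ in order of arrival and write $t(j)$ for the period of participant $j$. This participant has stratum $X_j$, potential outcomes $Y_j^1,\dots,Y_j^k$, treatment $D_j$, and observed outcome $Y_j=Y_j^{D_j}$.

### 2.1. Bayesian Model

The vector of success rates $\theta=(\theta^{dx})$ lies in $\Theta=[0,1]^{kn_x}$ and has prior probability distribution $\Pi$. Let $f(u,1)=u$ and $f(u,0)=1-u$. The likelihood and the posterior at the end of period $t$ are

$$
L_t(\theta)=\prod_{j\le M_t} f\big(\theta^{D_jX_j},Y_j\big),
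\qquad
\Pi_t(B)=\frac1{Z_t}\int_B L_t\,\mathrm d\Pi,
\qquad
Z_t=\int_\Theta L_t\,\mathrm d\Pi .
$$

Assignment probabilities depend only on observed data, so they cancel from Bayes' rule.

### 2.2. Treatment Assignment Algorithm

Let $p_t^{dx}$ be the probability under $\Pi_{t-1}$ that $d$ is the best treatment in stratum $x$, with ties resolved by any fixed rule. For each participant $j$, the algorithm makes three draws, using fresh and mutually independent random numbers:

- a coin $C_j\sim Ber(\gamma)$;
- a uniformly distributed treatment $U_j$;
- a Thompson draw $T_j$, equal to $d$ with probability $p_{t(j)}^{dX_j}$.

It sets $D_j=U_j$ if $C_j=1$, and $D_j=T_j$ otherwise. A participant from stratum $x$ in period $t$ thus receives treatment $d$ with probability $(1-\gamma)p_t^{dx}+\gamma/k$.

### 2.3. Large Sample Properties

All probabilities and expectations below are taken under a fixed true parameter $\theta_0\in\Theta$.

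**ASSUMPTION 1 (Setup).** *The vectors $(X_j,Y_j^1,\dots,Y_j^k)$ are i.i.d., with $P(X_j=x)=p^x>0$ and $Y_j^d\mid X_j=x\sim Ber(\theta_0^{dx})$. Each stratum has a unique best treatment $d^{*x}=\arg\max_d\theta_0^{dx}$. The period sizes $N_t\ge1$ are non-random. The prior $\Pi$ has full support on $\Theta$. Treatment is assigned as in Section 2.2, with $0<\gamma\le1$.*

This is Assumption 1 of Caria et al. (2024), with its implicit conventions written out: every stratum occurs, and period sizes are given. Random period sizes that are independent of everything else are covered by conditioning on them. The prior may be dependent across treatments and strata, and need not have a density. The $N_t$ may be unbounded, and $\theta_0$ may lie on the boundary of $\Theta$.

Let $m_t^{dx}$ count the participants $j\le M_t$ with $(D_j,X_j)=(d,x)$, and let $\bar Y_t^{dx}$ be their mean outcome. Define

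$$
q_t^{dx}=\frac{m_t^{dx}}{\sum_{d'}m_t^{d'x}},\qquad
\bar q^{dx}=(1-\gamma)\mathbf 1(d=d^{*x})+\frac\gamma k,\qquad
\Delta^{dx}=\theta_0^{d^{*x}x}-\theta_0^{dx}.
$$

Means and shares over empty sets may be defined arbitrarily.

**THEOREM 1 (Caria et al. 2024).** *Suppose that Assumption 1 holds, and let $t\to\infty$.*

1. Consistency: *For all $d,x$, $\;p_t^{dx}\to\mathbf 1(d=d^{*x})$ in probability.*
2. Converging shares: *For all $d,x$, $\;q_t^{dx}\to\bar q^{dx}$ in probability.*
3. Converging regret: *In probability,*
$$
\text{Regret}_t=\frac1{M_t}\sum_{j\le M_t}\Delta^{D_jX_j}\;\to\;\frac\gamma k\sum_{x,d}\Delta^{dx}p^x .
$$
4. Converging estimator: *The vector with entries $\sqrt{M_t}\,(\bar Y_t^{dx}-\theta_0^{dx})$ converges in distribution to a centered normal vector, whose covariance matrix is diagonal with entries*
$$
\frac{\theta_0^{dx}(1-\theta_0^{dx})}{\bar q^{dx}\,p^x}.
$$

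A normal distribution with variance zero is understood as a point mass.

### 2.4. Discussion of the Proof

The simplification lies in what the proof depends on. The original appendix is brief because three general theorems carry the argument. One of them, Schwartz's theorem, is quoted there for i.i.d. observations, so that applying it to adaptive data requires a further extension. Table 1 shows what replaces these theorems.

TABLE 1. Ingredients of the two proofs.

| Claim | Caria et al. (2024) | This paper |
|---|---|---|
| Consistency | Adaptive law of large numbers, a consistent test, Schwartz's theorem | Two elementary inequalities, (A.1) and (A.3) |
| Shares and regret | Convergence of assignment probabilities, passed to realized shares | I.i.d. law of large numbers for the oracle |
| Normality | Melfi and Page (2000), Corollary 2.1 and Theorem 3.2 | I.i.d. central limit theorem for the oracle, and one variance bound |

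Two by-products come at no extra cost under Assumption 1. First, the bound in Lemma A.1 is summable over $t$, because $M_t\ge t$. Part 1 therefore also holds almost surely.

Second, suppose in addition that $N_t\le\bar N$ for all $t$. Summing (A.4) over all participants shows that the expected number of disagreements with the oracle is at most $\bar N/(\kappa\delta)$, for the constants $\kappa$ and $\delta$ used there. With bounded period sizes, the adaptive experiment thus coincides almost surely with an i.i.d. experiment for all but finitely many participants.

## 3. Conclusion

Under Assumption 1, uniform randomization forces the posterior to concentrate exponentially fast. The Tempered Thompson Algorithm then behaves like a conventional trial with assignment probabilities $\bar q^{dx}$, and inherits the limits of that trial. As in the original theorem, the true parameter is held fixed. We make no claim about treatment effects that shrink with the sample size.

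## Appendix A: Proofs

### A.1. Preliminaries

Besides Tonelli's theorem, Markov's inequality, and Slutsky's lemma, we use only the classical limit theorems. If $\xi_j$ are bounded i.i.d. vectors with mean $\mu$ and covariance matrix $\Sigma$, then $n^{-1}\sum_{j\le n}\xi_j\to\mu$ in probability, and $n^{-1/2}\sum_{j\le n}(\xi_j-\mu)\to N(0,\Sigma)$ in distribution.

Let $\mathcal F_j$ be generated by the strata, potential outcomes, and draws of participants $1,\dots,j$. The design has two immediate properties.

- **(a)** For all $d,x$, we have $P(D_j=d,X_j=x\mid\mathcal F_{j-1})\ge\eta$, where $\eta=\gamma\min_x p^x/k>0$.
- **(b)** Given $\mathcal F_{j-1}$ and $(X_j,C_j,U_j,T_j)$, the potential outcome $Y_j^d$ is $Ber(\theta_0^{dX_j})$.

**LEMMA A.1 (Posterior concentration).** *Let Assumption 1 hold and fix $0<\varepsilon\le1$. Put $B_\varepsilon=\{\theta\in\Theta:\max_{d,x}|\theta^{dx}-\theta_0^{dx}|\ge\varepsilon\}$ and $\delta=\eta\varepsilon^2/4$. There is a constant $\kappa>0$ such that, for all $t\ge0$,*

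$$
E\big[\Pi_t(B_\varepsilon)\big]\le\kappa^{-1}(1-\delta)^{M_t}.
$$

*Proof.* Cut $\Theta$ into a finite grid of closed cubes with side at most $\delta/2$, and let $\kappa$ be the smallest of their prior masses. Full support gives $\kappa>0$.

For any $\theta\in\Theta$, the cube $(1-\delta)\theta+\delta\Theta$ lies in $\Theta$ and has side $\delta$. It therefore contains a grid cube, and has prior mass at least $\kappa$. Since $f(\cdot,y)$ is affine and non-negative, each factor of $L_t$ is, throughout this cube, at least $1-\delta$ times its value at $\theta$. Hence

$$
Z_t\ge\kappa(1-\delta)^{M_t}L_t(\theta)\qquad\text{for every }\theta\in\Theta. \tag{A.1}
$$

Almost surely $L_t(\theta_0)>0$, and so $Z_t>0$. The geometric mean of (A.1) at $\theta$ and at $\theta_0$ gives

$$
\frac{L_t(\theta)}{Z_t}\le\kappa^{-1}(1-\delta)^{-M_t}\sqrt{\frac{L_t(\theta)}{L_t(\theta_0)}}. \tag{A.2}
$$

Next, for $u,v\in[0,1]$ and $Y\sim Ber(v)$, the Cauchy–Schwarz inequality gives

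$$
\begin{aligned}
E\sqrt{\frac{f(u,Y)}{f(v,Y)}}
&=\sqrt u\sqrt v+\sqrt{1-v}\sqrt{1-u}\\
&\le\sqrt{(u+1-v)(v+1-u)}
=\sqrt{1-(u-v)^2}
\le1-\tfrac12(u-v)^2 .
\end{aligned}\tag{A.3}
$$

Fix $\theta\in B_\varepsilon$, and pick a pair $(d,x)$ with $|\theta^{dx}-\theta_0^{dx}|\ge\varepsilon$. By (a), participant $j$ has $(D_j,X_j)=(d,x)$ with conditional probability at least $\eta$. By (b) and (A.3), the $j$th factor of $\sqrt{L_t(\theta)/L_t(\theta_0)}$ then has expectation, given $\mathcal F_{j-1}$, at most

$$
1-\tfrac12\eta\varepsilon^2=1-2\delta\le(1-\delta)^2 .
$$

Iterating expectations yields $E\sqrt{L_t(\theta)/L_t(\theta_0)}\le(1-\delta)^{2M_t}$. Now take expectations in (A.2) and integrate over $B_\varepsilon$ with respect to $\Pi$. $\square$

### A.2. Proof of Theorem 1

Apply Lemma A.1 with $\varepsilon=\frac12\min\{\Delta^{dx}:d\ne d^{*x}\}>0$.

**(1)** For $\theta\notin B_\varepsilon$, the unique best treatment in every stratum $x$ is $d^{*x}$. Hence $1-p_t^{d^{*x}x}\le\Pi_{t-1}(B_\varepsilon)$. The right side tends to zero in expectation, and thus in probability. Since $\sum_d p_t^{dx}=1$, the claim follows.

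**(2)** Define the oracle assignment by $D_j^*=U_j$ if $C_j=1$, and $D_j^*=d^{*X_j}$ otherwise. The vectors $(D_j^*,X_j,Y_j^1,\dots,Y_j^k)$ are i.i.d., and $P(D_j^*=d,X_j=x)=\bar q^{dx}p^x$. The two assignments can differ only if $T_j\ne d^{*X_j}$, so

$$
P(D_j\ne D_j^*)\le E\big[\Pi_{t(j)-1}(B_\varepsilon)\big]\le\kappa^{-1}(1-\delta)^{M_{t(j)-1}}. \tag{A.4}
$$

Every period is finite, so $t(j)\to\infty$ and this bound tends to zero as $j\to\infty$. Averages of a null sequence also tend to zero. Therefore

$$
e_t:=\frac1{M_t}\sum_{j\le M_t}P(D_j\ne D_j^*)\to0 .
$$

Write $W_j^{dx}=\mathbf 1(D_j=d,X_j=x)$, and let a star denote the same quantity computed with $D_j^*$ in place of $D_j$. Since $|W_j^{dx}-W_j^{*dx}|\le\mathbf 1(D_j\ne D_j^*)$, we have $E|m_t^{dx}-m_t^{*dx}|/M_t\le e_t$. The law of large numbers for $m_t^{*dx}$ now gives

$$
m_t^{dx}/M_t\to\bar q^{dx}p^x>0\qquad\text{in probability}. \tag{A.5}
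$$

Dividing (A.5) by its sum over $d$ proves the claim.

**(3)** We have $\text{Regret}_t=\sum_{x,d}\Delta^{dx}\,m_t^{dx}/M_t$. Apply (A.5), and note that $\Delta^{dx}\bar q^{dx}=\Delta^{dx}\gamma/k$ for every $d$ and $x$.

**(4)** Let $S_t^{dx}=\sum_{j\le M_t}W_j^{dx}(Y_j^d-\theta_0^{dx})$, and define $S_t^{*dx}$ correspondingly. Then

$$
S_t^{dx}-S_t^{*dx}=\sum_{j\le M_t}\big(W_j^{dx}-W_j^{*dx}\big)\big(Y_j^d-\theta_0^{dx}\big).
$$

The $j$th term is $\mathcal F_j$-measurable and, by (b), has mean zero given $\mathcal F_{j-1}$. The terms are therefore uncorrelated. The square of the $j$th term is at most $\mathbf 1(D_j\ne D_j^*)$, so

$$
E\big[(S_t^{dx}-S_t^{*dx})^2\big]/M_t\le e_t\to0. \tag{A.6}
$$

The vector $S_t^*=(S_t^{*dx})$ is a sum of $M_t$ bounded, centered, i.i.d. vectors. Each has at most one non-zero entry, so their covariance matrix $\Sigma$ is diagonal, with entries $\bar q^{dx}p^x\,\theta_0^{dx}(1-\theta_0^{dx})$. By the central limit theorem, $S_t^*/\sqrt{M_t}\to N(0,\Sigma)$ in distribution. By (A.6), $S_t/\sqrt{M_t}$ has the same limit.

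Finally, (A.5) shows that all $m_t^{dx}$ are positive with probability tending to one. On that event,

$$
\sqrt{M_t}\,\big(\bar Y_t^{dx}-\theta_0^{dx}\big)=\frac{S_t^{dx}/\sqrt{M_t}}{m_t^{dx}/M_t}.
$$

Slutsky's lemma and (A.5) give joint convergence to the stated normal distribution. $\square$
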